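\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Id}{\mathfrak{I}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Lower Bounds for Convex Barrier-Certificate Conditions via Inseparable Limit Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Convex Barrier-Certificate Conditions}
\institute{}
\maketitle

\begin{abstract}
Polynomial barrier certificates are synthesized either from convex conditions or, at a higher cost, from bilinear matrix inequalities (BMIs), such as those encoding the invariant barrier-certificate condition of Wang et al. We prove unconditional lower bounds on replacing the latter by the former. The bounds hold for certificates of \emph{any degree} and for \emph{every} convex condition that guarantees inductive invariance and is fixed independently of the initial and unsafe sets. We construct a quartic system in $n+2$ variables with $2^n$ safety problems, each settled by a quadratic certificate through BMIs of polynomial size. Convex conditions that prove all of them need at least $2^n-1$ unknown polynomials in total. Proving every problem of this system that has a strict certificate on a box takes at least $2^{2^n-1}-1$ convex conditions on a single polynomial. Conversely, on a compact domain, one convex condition suffices for each sign pattern that strict certificates take on the minimal sets of the flow. This count is exactly optimal for almost every vector field of dimension and degree at least two, if the domain is the closure of a bounded connected open set and contains no equilibrium.
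\end{abstract}

\section{Introduction}\label{sec:intro}

A hybrid system is safe if none of its executions leads from an initial state to an unsafe one. The continuous dynamics of such a system can rarely be solved in closed form, so proofs of safety over unbounded time usually exhibit an inductive invariant. A \emph{barrier certificate}~\cite{PJ04} describes this invariant as the set where a function $B$, in practice a polynomial, is non-positive.

The cost of finding $B$ depends on the condition used to enforce invariance. The convex condition in~\cite{PJ04}, the exponential condition~\cite{Kong13} and the vector condition~\cite{SGTP18} each define, once their rates are fixed, a convex set of certificates, and hence lead to linear matrix inequalities (LMIs). Wang, Chen, Xue, Zhan and Katoen~\cite{WCXZK21} gave up convexity. Their \emph{invariant barrier-certificate condition} is equivalent to inductive invariance. They encode it by bilinear matrix inequalities (BMIs), which they solve through convex sub-problems inside a branch-and-bound search that may have exponentially many branches. They motivate this choice by observing that a convex condition may miss some certificates~\cite[Sect.~8]{WCXZK21}.

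A condition that misses a certificate, however, may still prove the same safety property with another one of higher degree. For smooth certificates this does happen: on a compact domain, a certificate with negative Lie derivative on its zero set can always be reshaped into one satisfying the convex condition of~\cite{PJ04}. It is therefore natural to ask \emph{whether a better convex condition, or a short list of them, could replace the bilinear one for polynomials too}.

In this paper, we show that it cannot, and we determine how long the list has to be. A convex condition is, for us, any convex set of polynomials, or of tuples of polynomials, whose members define inductive invariants. The list may depend arbitrarily on the system, the member of the list used for a given safety problem may be chosen arbitrarily, and degrees are unrestricted. We exhibit a quartic system in $n+2$ variables for which matching the quadratic invariant barrier certificates takes $2^n-1$ unknown polynomials. For fixed $d\ge 6$, matching the template of degree $d$ on a box takes $2^{(1-o(1))t}$ conditions on a single polynomial, where $t$ is the number of template coefficients. Matching all degrees takes doubly exponentially many. These bounds survive almost every small perturbation of the system. We then show that, on a compact domain, the multiplier responsible for the bilinearity only needs the right \emph{signs} on the recurrent part of the flow. This yields lists of convex conditions that prove every problem having a strict certificate. For almost every system, on a connected full-dimensional domain without equilibria, these lists have optimal length. All proofs are given in Appendix~\ref{app:proofs}.

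\section{A Bird's-Eye Perspective}\label{sec:overview}

The main ideas are already visible in dimension four.

\begin{example}[\textsf{four-cycles}]\label{ex:four}
Let $\eta_i=i/256$ and consider the system
\begin{equation}\label{eq:system}
\begin{aligned}
\dot u_1&=-2u_2+(64\|\uu\|^2-1)u_1,\qquad
\dot u_2=2u_1+(64\|\uu\|^2-1)u_2,\\
\dot x_i&=\bigl(1+\eta_i(u_1+u_2)\bigr)x_i^3-x_i
\end{aligned}
\end{equation}
with $i=1,2$. For a sign vector $\sigma$, put $q_\sigma=\|\xx-\sigma\|^2+\|\uu\|^2$. Problem $P_\sigma$ asks to show that no trajectory leads from $\{q_\sigma\ge1\}$ to $\{q_\sigma\le 1/16\}$.
\end{example}

\paragraph{\bf 1) Certify with the Bilinear Condition.}
The flow leaves the ball $\{q_\sigma\le1/4\}$ transversally. Hence $1/4-q_\sigma$ is an invariant barrier certificate for $P_\sigma$.

\paragraph{\bf 2) Find Cycles That Satisfy the Same Equations.}
For each $\sigma$, the system has the limit cycle
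\begin{equation}\label{eq:cycle}
\gamma_\sigma\colon\quad \uu(t)=\tfrac18(\cos2t,\sin2t),\qquad x_i(t)=\sigma_i\bigl(1+\eta_iu_1(t)\bigr)^{-1/2}.
\end{equation}
It lies in the unsafe set of $P_\sigma$ and in the initial sets of the other three problems. The four cycles are branches of one algebraic function, so a polynomial that vanishes on one of them vanishes on all.

\paragraph{\bf 3) Move along a Segment of Certificates.}
Suppose that one convex condition contains a certificate $B$ for $P_\tau$ and a certificate $B'$ for $P_\sigma$, where $\sigma\neq\tau$. For every $c>0$, the set $\{B'+cB\le0\}$ is an invariant, so it contains all of $\gamma_\sigma$ or none of it. This forces $B'+cB=0$ on $\gamma_\sigma$ for some $c>0$, and thus on all four cycles. On a third cycle both $B$ and $B'$ are non-positive, so $B$ vanishes there. But then $B$ vanishes on $\gamma_\tau$, where it should be positive. The four problems therefore need four convex conditions, whatever the degrees.

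\paragraph{\bf 4) Fix the Multiplier by Its Signs.}
The bilinear condition bounds the Lie derivative of $B$ by $vB$, with both $v$ and $B$ unknown. Section~\ref{sec:upper} shows that, on a compact domain, $v$ can be fixed to any polynomial that has the same sign as a strict certificate on each equilibrium and cycle of the system. The remaining search is convex.

\section{Mathematical Foundations}\label{sec:prelim}

\paragraph{\bf Notations.}
We write $\RR[\xx]$ for the ring of real polynomials in $\xx=(x_1,\dots,x_N)$ and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are componentwise. SOS stands for sum of squares of polynomials.

\paragraph{\bf Differential Dynamical Systems.}
We consider $\dot\xx=\ff(\xx)$ with a polynomial vector field $\ff$ on $\RR^N$ and a \emph{compact} domain $\X\subset\RR^N$. The Lie derivative of a differentiable function $B$ is $\Lie B=\langle\nabla B,\ff\rangle$. A \emph{run} is a solution $[0,T]\to\X$. A set $\Psi$ is an (inductive) \emph{invariant} if every run that starts in $\Psi$ stays in $\Psi$. An invariant of the unconstrained system is also an invariant in this sense, so our lower bounds cover conditions imposed on all of $\RR^N$.

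\paragraph{\bf Safety Verification Problem.}
A \emph{problem} is a pair $(\X_0,\X_u)$ of non-empty compact subsets of $\X$, the initial and the unsafe set. It is \emph{safe} if no run leads from $\X_0$ to $\X_u$.

\begin{definition}[Strict certificate~\cite{PJ04}]
A polynomial $B$ is \emph{strict} if $\Lie B<0$ on $\X\cap\{B=0\}$. It is a \emph{strict certificate} for $(\X_0,\X_u)$ if, in addition, $B<0$ on $\X_0$ and $B>0$ on $\X_u$.
\end{definition}

A strict certificate satisfies the invariant barrier-certificate condition~\cite[Def.~4]{WCXZK21} on $\X$, because the premises of the higher-order clauses never hold. It remains a strict certificate under small perturbations of $\ff$ and $B$.

\paragraph{\bf Minimal Sets.}
A \emph{minimal set} is a non-empty compact set $M\subseteq\X$ that is a union of orbits defined for all $t\in\RR$, and that has no proper subset with these properties. Equilibria and periodic orbits are examples. Every non-empty compact union of such orbits in $\X$ contains a minimal set. By the Krylov--Bogolyubov theorem, every minimal set is the support of a flow-invariant probability measure. Let $\Id(M)$ be the ideal of polynomials that vanish on $M$. The next lemma is standard.

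\begin{lemma}\label{lem:minimal}
Let $M$ be a minimal set. Every closed invariant either contains $M$ or is disjoint from $M$. Moreover, $\Id(M)$ is a prime ideal.
\end{lemma}

We call $\ff$ \emph{generic} if it has finitely many equilibria and no non-zero polynomial vanishes along a non-constant solution.

\begin{theorem}[Generic vector fields~\textnormal{\cite[Thm.~A]{Jaoui23}}]\label{thm:jaoui}
Let $N\ge2$ and $d\ge2$. Lebesgue-almost every vector field of degree at most $d$ on $\RR^N$ is generic.
\end{theorem}

Jaoui proves the stronger property of strong minimality, for all complex coefficient vectors outside countably many proper algebraic subsets. The real points of these subsets form a null set. We use Theorem~\ref{thm:jaoui} only for statements about almost every system.

\section{Lower Bounds on Convex Conditions}\label{sec:lower}

\subsection{Convex Barrier-Certificate Conditions}

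For a tuple $\BB\in\RR[\xx]^m$, let $\Psi_\BB=\{\xx\mid\BB(\xx)\le0\}$. The following definition retains only soundness and the convexity property singled out in~\cite[Sect.~8]{WCXZK21}.

\begin{definition}[Convex condition]\label{def:convex}
A \emph{convex condition} of \emph{width} $m$ for $(\ff,\X)$ is a convex set $\C\subseteq\RR[\xx]^m$ such that $\Psi_\BB$ is an invariant for every $\BB\in\C$. It is \emph{scalar} if $m=1$. It \emph{proves} $(\X_0,\X_u)$ if some $\BB\in\C$ satisfies $\X_0\subseteq\Psi_\BB$ and $\Psi_\BB\cap\X_u=\emptyset$.

A list of convex conditions proves a problem if one of its members does. The list is \emph{complete} if it proves every problem that has a strict certificate.
\end{definition}

The main examples are the conditions
\[
\C_\Lambda=\{\BB\in\RR[\xx]^m\mid\Lie\BB\le\Lambda\BB\text{ on }\X\},
\]
where $\Lambda$ is a fixed matrix of polynomials whose off-diagonal entries are non-negative on $\X$. They are sound by the comparison principle. Constant matrices give the conditions of~\cite{PJ04,Kong13,SGTP18}. A $1\times1$ matrix $\Lambda=v$ gives the first-order constraint of~\cite{WCXZK21} with its multiplier fixed. Another example arises from a linearized sub-problem of~\cite[Sect.~5.2]{WCXZK21}: the template instances that satisfy its consecution constraints with a non-negative objective value form a scalar convex condition.

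\subsection{Inseparable Minimal Sets}

\begin{definition}[Inseparability]
Two minimal sets $M$ and $M'$ are (algebraically) \emph{inseparable} if $\Id(M)=\Id(M')$.
\end{definition}

For a generic vector field, any two minimal sets other than equilibria are inseparable, since both ideals are zero. Given a minimal set $M$, define the \emph{support} of a tuple by $\supp\BB=\{i\mid B_i\notin\Id(M)\}$. Inseparable minimal sets give the same supports.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\C$ be a convex condition and $M$ a minimal set. Let $\BB,\BB'\in\C$ satisfy $\supp\BB'\subseteq\supp\BB$ and $M\subseteq\Psi_\BB$.
\begin{enumerate}
\item If $M\not\subseteq\Psi_{\BB'}$, then $B'_i+cB_i\in\Id(M)$ for some $i\in\supp\BB$ and $c>0$.
\item If $\Psi_\BB\cap\Psi_{\BB'}$ contains a minimal set inseparable from $M$, then $M\subseteq\Psi_{\BB'}$.
\end{enumerate}
\end{lemma}

Consider the members of $\C$ whose invariants contain a given minimal set. By the lemma, the support of such a member determines which inseparable sets its invariant contains. Counting supports then gives bounds in which degrees play no role.

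\begin{theorem}[Lower bounds]\label{thm:lower}
Let $M_0,\dots,M_k$ be pairwise inseparable minimal sets. Consider a list of convex conditions of widths $m_1,\dots,m_K$.
\begin{enumerate}
\item Suppose that, for each $1\le j\le k$, the list proves a problem whose initial set meets each of $M_0,\dots,M_{j-1}$ and whose unsafe set meets $M_j$. Then $\sum_i m_i\ge k$.
\item Let $\mathcal T$ be a family of non-empty subsets of $\{1,\dots,k\}$. Suppose that, for each $T\in\mathcal T$, the list proves a problem whose unsafe set meets every $M_j$ with $j\in T$ and whose initial set meets every other $M_j$. Then $\sum_i(2^{m_i}-1)\ge|\mathcal T|$.
\end{enumerate}
\end{theorem}

Conditions with constant rates already fail on a single problem.

\begin{theorem}[Constant rates]\label{thm:constant}
Let $M$ and $M'$ be inseparable minimal sets. If $\X_0$ meets $M'$ and $\X_u$ meets $M$, then no condition $\C_\Lambda$ with a constant matrix $\Lambda$, of any width, proves $(\X_0,\X_u)$.
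\end{theorem}

For a generic system, therefore, polynomial certificates satisfying these conditions of~\cite{PJ04,Kong13,SGTP18} never separate one periodic orbit in $\X$ from another. The same holds for the LMIs with constant multipliers that initialize the algorithm of~\cite[Sect.~5.3]{WCXZK21}.

\section{Separating BMIs from Convex Conditions}\label{sec:family}

For $n\ge1$, let $\ff_n$ be the quartic vector field~\eqref{eq:system} on $\RR^{n+2}$, with $i=1,\dots,n$ and $\eta_i=i\cdot16^{-n}$. Its domain is $\X=[-2,2]^{n+2}$. For $\sigma\in\{\pm1\}^n$, define $q_\sigma$ and $\gamma_\sigma$ as in Section~\ref{sec:overview}, and let
\[
P_\sigma=\bigl(\X\cap\{q_\sigma\ge1\},\ \{q_\sigma\le1/16\}\bigr).
\]

\begin{lemma}[Inseparable cycles]\label{lem:cycles}
The $2^n$ curves $\gamma_\sigma$ are hyperbolic limit cycles of $\ff_n$ and are pairwise inseparable. The cycle $\gamma_\sigma$ lies in the interior of the unsafe set of $P_\sigma$, and in the interior of the initial set of $P_\tau$ for each $\tau\ne\sigma$.
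\end{lemma}

\begin{lemma}[Small bilinear certificates]\label{lem:sos}
Let $B=1/4-q_\sigma$. There is a polynomial $v$ of degree $4$ such that
\[
-B+(1-q_\sigma),\qquad -\Lie B+vB-\tfrac{55}{512},\qquad B+\bigl(q_\sigma-\tfrac1{16}\bigr)-\tfrac18
\]
are SOS of degree at most $6$. In particular, $B$ is a strict certificate for $P_\sigma$.
\end{lemma}

These are the initial, first-order consecution and separation constraints of~\cite[Thm.~5]{WCXZK21}, and they hold on all of $\RR^{n+2}$. As consecution is strict, the higher-order constraints can be dropped~\cite[Remark~3]{WCXZK21}. Each $P_\sigma$ is thus proved by BMIs of order $O(n^3)$.

\begin{theorem}[Separation]\label{thm:main}
Consider a list of convex conditions for $(\ff_n,\X)$, of widths $m_1,\dots,m_K$.
\begin{enumerate}
\item If the list proves every $P_\sigma$, then $\sum_i m_i\ge2^n-1$.
\item Let $d\ge6$ and $D=\sum_{j=1}^d\binom nj$. If the list proves every problem that has a strict certificate of degree at most $d$, then $\sum_i(2^{m_i}-1)\ge2^D-1$. In particular, a complete list of scalar conditions has at least $2^{2^n-1}-1$ members.
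\item Both statements hold for almost every vector field of degree at most $4$ in a neighbourhood of $\ff_n$. For these fields, $1/4-q_\sigma$ is still a strict certificate for $P_\sigma$.
\end{enumerate}
\end{theorem}

The full template of degree $d$ has $t=\binom{n+2+d}{d}$ coefficients, and $D=(1-o(1))t$ for fixed $d$ as $n\to\infty$. So covering its strict instances by scalar convex conditions takes $2^{(1-o(1))t}$ of them, whether they come from branching, from linearization or from fixing multipliers. Theorem~\ref{thm:main} adds that the bound persists if the conditions only have to prove the same problems, with certificates of any degree.

\begin{remark}\label{rem:scope}
The list in Theorem~\ref{thm:main} is fixed before the problem is given. In other words, any method that turns a problem into a scalar convex condition must, to be complete, pass about $2^n$ bits or more of information on $(\X_0,\X_u)$ into that condition. The theorem does not bound the running time of an adaptive search, such as that of~\cite{WCXZK21}, on an individual problem.
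\end{remark}

\section{Matching Upper Bounds via Fixed Multipliers}\label{sec:upper}

\subsection{Sign Patterns}

We return to an arbitrary polynomial system on a compact domain. Let $\Rec$ be the union of the supports of all flow-invariant probability measures supported in $\X$. It contains every minimal set.

\begin{definition}[Pattern]
The \emph{pattern} $S(B)$ of a strict polynomial $B$ is the collection of minimal sets on which $B<0$. Let $\Pat$ be the set of all patterns, and let $p$ be the number of patterns of strict polynomials that take both signs on $\X$. Two minimal sets are in the same \emph{class} if they belong to the same patterns. Let $\ell$ be the number of classes.
\end{definition}

The numbers $p$ and $\ell$ depend only on $(\ff,\X)$. We have $p\le2^\ell$, and $\ell$ is at most the number of minimal sets.

\begin{lemma}\label{lem:patterns}
A strict polynomial has no zero on $\Rec$. For every $\xx\in\Rec$ there is a minimal set on which each strict polynomial has the same sign as at $\xx$. The set $\Pat$ contains the empty and the full collection, and is closed under finite unions and intersections.
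\end{lemma}

\begin{theorem}[Signs of the multiplier suffice]\label{thm:multiplier}
Let $B$ be a strict certificate for $(\X_0,\X_u)$.
\begin{enumerate}
\item Let $v$ be a polynomial with $vB>0$ on $\Rec$, for instance a strict polynomial with $S(v)=S(B)$. Then some polynomial $B'$ is negative on $\X_0$, is positive on $\X_u$, and satisfies $\Lie B'<vB'$ on $\X$.
\item Let $v_1,\dots,v_r$ be strict polynomials with $S(B)=\bigcap_jS(v_j)$, where $r=0$ is allowed. Then there are polynomials $B_0,\dots,B_r$, all negative on $\X_0$, such that $B_0>0$ on $\X_u$ and, on $\X$,
\begin{equation}\label{eq:vector}
\Lie B_0<-B_0+\sum\nolimits_{j=1}^rB_j,\qquad\Lie B_j<v_jB_j\quad(1\le j\le r).
\end{equation}
\end{enumerate}
\end{theorem}

All these inequalities are strict and linear in the unknown polynomials. If $\X$, $\X_0$ and $\X_u$ have Archimedean descriptions, Putinar's Positivstellensatz~\cite{Putinar93} turns them into LMIs that are feasible for a sufficiently large degree. We claim no bound on that degree.

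\subsection{The Number of Convex Conditions}

Let $\kappa$ be the least length of a complete list of scalar convex conditions. Let $\omega$ be the least total width of a complete list of convex conditions.

\begin{theorem}[Completeness]\label{thm:upper}
Suppose that $\ell$ is finite. Then $\kappa\le p$, and a single condition $\C_\Lambda$ of width $\ell+1$ is complete. Moreover, for each $0\le r\le\ell$, there is a complete list of $2^{\ell-r}$ conditions of width $r+2$.
\end{theorem}

Each additional unknown polynomial thus halves the length of the list. This is the same rate of exchange as in Theorem~\ref{thm:lower}(2).

\begin{corollary}\label{cor:family}
For $\ff_n$ on $[-2,2]^{n+2}$, we have $2^n-1\le\omega\le2\cdot3^n+1$ and $2^{2^n-1}-1\le\kappa\le2^{2\cdot3^n}$.
\end{corollary}

For generic systems, only the equilibria can leave a substantial gap between the lower and the upper bounds.

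\begin{theorem}[Optimality]\label{thm:exact}
Let $N\ge2$, let $\ff$ be generic, and let $\X$ be the closure of a bounded connected open set. Suppose that $\ell$ is finite and that $\X$ contains $e$ equilibria. Then
\[
2^{-e}p\le\kappa\le p\qquad\text{and}\qquad\ell-e-1\le\omega\le\ell+1 .
\]
In particular, $\kappa=p$ if $e=0$. If instead $\ell$ is infinite, then $p$ is infinite and no finite list of scalar convex conditions is complete.
\end{theorem}

\section{Related Work}\label{sec:related}

Prajna and Jadbabaie~\cite{PJ04} formulated both a non-convex condition on the zero set of a certificate and its convex strengthening. Later work weakened the latter in several ways~\cite{Kong13,Zeng16,Dai17,SGTP18}, while~\cite{Yang15,WCXZK21} solve bilinear problems directly. These papers compare particular conditions with each other. We know of no earlier lower bound that applies to all convex conditions and all degrees. The system~\eqref{eq:vector} is a comparison system in the sense of Sogokon et al.~\cite{SGTP18}. Theorems~\ref{thm:constant} and~\ref{thm:upper} show that, when $\ell$ is finite, such systems become complete if their diagonal may depend on the state, and that constant matrices do not suffice in general.

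Converse theorems~\cite{PR07,WS16,Ratschan18} construct differentiable certificates under Slater-type or robustness assumptions. Ratschan's certificates~\cite{Ratschan18} satisfy strict inequalities, so they can be approximated by polynomials on compact sets. The inequality $\Lie B\le0$, by contrast, is necessarily tight on every minimal set. Our bounds show that the resulting loss for polynomials cannot be repaired by choosing another convex condition. Wu et al.~\cite{Wu24} study whether SOS encodings find all solutions of the exponential condition, whereas we ask whether a condition has a solution at all. For Lyapunov functions, non-existence results and degree lower bounds appear in~\cite{AKP11,ZZG26}. In our example a quadratic certificate exists, and only convexity stands in the way.

Several of our tools are borrowed. Bounding the number of convex pieces by pairwise incompatible points is the idea of the midpoint lemma of Lubin, Vielma and Zadik~\cite{LVZ22}; here the incompatibility has to hold between all certificates of two problems. Lemma~\ref{lem:duality} in the appendix is a form of the known duality between auxiliary functions and invariant measures, see Tobasco, Goluskin and Doering~\cite{TGD18}. Patterns and classes are modelled on the attractors and chain components of Conley~\cite{Conley78}, whose lattice structure is studied in~\cite{KMV14}. Theorem~\ref{thm:jaoui} is due to Jaoui~\cite{Jaoui23} and continues work of Coutinho and Pereira~\cite{CP06}.

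\section{Conclusion}\label{sec:conclusion}

We have shown that the bilinearity of the invariant barrier-certificate condition cannot be traded for higher degree. On an explicit quartic system, convex conditions fixed independently of the problem need exponentially many unknown polynomials to match quadratic certificates. Doubly exponentially many scalar conditions are needed to match all strict certificates. The cause is a family of limit cycles that satisfy the same polynomial equations, and for almost every nonlinear system all cycles do so. On a compact domain, the non-convex part of the search for a strict certificate reduces to the choice of a sign pattern. Two questions remain open: how much the degree must grow once the multiplier is fixed, and whether patterns estimated by simulation give good starting points for difference-of-convex programming.

\appendix

\section{Proofs of Lemmas and Theorems}\label{app:proofs}

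\subsection{Lower Bounds}

\begin{proof}[of Lemma~\ref{lem:minimal}]
The set of forward limit points of an orbit in $M$ is a non-empty compact union of orbits, so it equals $M$. Hence every forward orbit in $M$ is dense in $M$. A closed invariant that meets $M$ contains such an orbit, and therefore contains $M$. Next, let $\xi\colon\RR\to M$ be a solution. It is real-analytic and has dense image. Thus $\Id(M)$ is the kernel of the homomorphism $g\mapsto g\circ\xi$ into the ring of real-analytic functions on $\RR$, which is an integral domain.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:rigid}]
(1) Let $J=\supp\BB$. The components of $\BB$ and $\BB'$ outside $J$ vanish on $M$. By Lemma~\ref{lem:minimal}, $M\cap\Psi_{\BB'}=\emptyset$, so $J\ne\emptyset$. As $\Id(M)$ is prime, it does not contain $\prod_{i\in J}B_i$. Since $\BB\le0$ on $M$, the set
\[
M^\circ=\{\xx\in M\mid B_i(\xx)<0\text{ for all }i\in J\}
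\]
is therefore non-empty. For $\xx\in M^\circ$, put
\[
\rho(\xx)=\max_{i\in J}\frac{B'_i(\xx)}{-B_i(\xx)} .
\]
This number is positive, because $\xx\notin\Psi_{\BB'}$.

For $c>0$, the tuple $(\BB'+c\BB)/(1+c)$ belongs to $\C$, so $\Psi_{\BB'+c\BB}$ is a closed invariant. It contains $\xx\in M^\circ$ if and only if $c\ge\rho(\xx)$. By Lemma~\ref{lem:minimal}, whether it does so is independent of $\xx$. Hence $\rho$ is a constant $c>0$ on $M^\circ$. The product $\prod_{i\in J}B_i\,(B'_i+cB_i)$ then vanishes both on $M^\circ$ and on $M\setminus M^\circ$. By primality, some $B'_i+cB_i$ with $i\in J$ lies in $\Id(M)$.

(2) Let $M'\subseteq\Psi_\BB\cap\Psi_{\BB'}$ be inseparable from $M$. Suppose that $M\not\subseteq\Psi_{\BB'}$, and take $i$ and $c$ from (1). Then $B'_i+cB_i$ vanishes on $M'$, where both summands are non-positive. So $B_i\in\Id(M')=\Id(M)$, which contradicts $i\in\supp\BB$.
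\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Assign each problem to one condition that proves it, and fix a tuple that witnesses this. By Lemma~\ref{lem:minimal}, the invariant of this tuple contains every $M_j$ met by the initial set, and is disjoint from every $M_j$ met by the unsafe set. In particular, each witness is non-positive on $M_0$ and has non-empty support. Fix a condition $\C$ of width $m$ in the list.

(1) Let $I$ be the set of indices assigned to $\C$, with witnesses $\BB^j$ for $j\in I$. We claim that, for every $j\in I$,
\[
\supp\BB^j\not\subseteq\bigcup\nolimits_{l\in I,\ l>j}\supp\BB^l .
\]
This is clear for the largest $j$. For any other $j$, let $\BB\in\C$ be the average of the $\BB^l$ with $l\in I$ and $l>j$. These tuples are non-positive on $M_0$, so they cannot cancel there, and $\supp\BB$ is the union above. Also, $\Psi_\BB$ contains $M_0$ and $M_j$. If the claim failed, Lemma~\ref{lem:rigid}(2) would give $M_j\subseteq\Psi_{\BB^j}$, which is false. The claim yields $|I|\le m$. Summing over the list proves (1).

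(2) Suppose that the witnesses of $T$ and $T'$ lie in $\C$ and have the same support. Apply Lemma~\ref{lem:rigid}(2) in both directions, with $M_0$ as the common minimal set. It shows that the two invariants contain the same sets $M_j$, so $T=T'$. There are $2^m-1$ non-empty supports, so at most that many members of $\mathcal T$ are assigned to $\C$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:constant}]
Suppose that $\BB'\in\C_\Lambda$ witnesses a proof. Then $\BB'\le0$ on $M'$. Let $\mu$ be an invariant probability measure with support $M'$, and let $\BB$ be the constant tuple $\int\BB'\,d\mu$. We have $\BB\le0$ and $\supp\BB=\supp\BB'$. Integrating $\Lie\BB'\le\Lambda\BB'$ gives $0\le\Lambda\BB$, so $\BB\in\C_\Lambda$. Since $\Psi_\BB=\RR^N$, Lemma~\ref{lem:rigid}(2) yields $M\subseteq\Psi_{\BB'}$. This contradicts $\Psi_{\BB'}\cap\X_u=\emptyset$.
\qed
\end{proof}

\subsection{The Quartic Family}

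Note that $\|\eta\|^2\le n^3\,256^{-n}\le1/256$. For $1\le i\le n$, put
\[
w_i=1+\eta_iu_1,\quad b_i=w_i+\eta_iu_2,\quad H_0=64\|\uu\|^2-1,\quad H_i=w_ix_i^2-1 .
\]
From $\dot x_i=x_i(b_ix_i^2-1)$ and $\Lie w_i=\eta_i(-2u_2+H_0u_1)$ we obtain
\begin{equation}\label{eq:H}
\Lie H_0=2(1+H_0)H_0,\qquad\Lie H_i=2b_ix_i^2H_i+\eta_iu_1x_i^2H_0 .
\end{equation}
The common zero set of $H_0,\dots,H_n$ is $\Gamma=\bigcup_\sigma\gamma_\sigma$. On $\gamma_\sigma$ we have $\|\uu\|=1/8$ and $\dot x_i=\eta_iu_2x_i^3$. Using $|(1+a)^{-1/2}-1|\le|a|$ for $|a|\le1/128$, we get, on $\gamma_\sigma$,
\begin{equation}\label{eq:small}
|x_i-\sigma_i|\le\eta_i/8,\qquad|\dot x_i|\le\eta_i/4,\qquad b_ix_i^2>3/4,\qquad|u_1x_i^2|<1 .
\end{equation}

\begin{proof}[of Lemma~\ref{lem:cycles}]
By~\eqref{eq:H}, $\Gamma$ is a union of orbits. On $\Gamma$ the vector $\uu$ rotates with angular speed $2$, so each $\gamma_\sigma$ is a periodic orbit. The differentials of $H_0,\dots,H_n$ are independent on $\Gamma$, so these functions are coordinates transversal to it. In these coordinates, by~\eqref{eq:H}, the linearized flow has a triangular matrix with positive diagonal. All non-trivial Floquet multipliers therefore exceed $1$, and the cycles are hyperbolic.

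By~\eqref{eq:small}, $\gamma_\sigma$ lies in the interior of $\X$, and $q_\sigma\le(1+\|\eta\|^2)/64<1/16$ on it. If $\tau_i\ne\sigma_i$, then $|x_i-\tau_i|>1$ on $\gamma_\sigma$, so $q_\tau>1$ there.

Let a polynomial $g$ vanish on $\gamma_\sigma$. The identity $g(\gamma_\sigma(t))=0$ persists when~\eqref{eq:cycle} is continued analytically along any path in $\mathbb C$ that avoids the zeros of the entire functions $w_j(t)=1+\frac{\eta_j}{8}\cos2t$. Fix $i$ and choose $t_i\in\mathbb C$ with $\cos2t_i=-8/\eta_i$. This zero of $w_i$ is simple, since $\cos2t_i\ne\pm1$. It is not a zero of any other $w_j$, since the $\eta_j$ are distinct. Follow a path from $0$ to a point near $t_i$, circle $t_i$ once, and return the same way. This changes the sign of $x_i(t)$ and leaves all other coordinates unchanged. So $g$ vanishes on the cycle whose $i$-th sign is flipped. Repeating the argument reaches every sign vector.
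\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sos}]
The first and third polynomials are the constants $3/4$ and $1/16$. For the second, put $y_i=\sigma_ix_i-1$, $s=u_1+u_2$ and $q=q_\sigma=\sum_iy_i^2+\|\uu\|^2$. Then
\[
-\tfrac12\Lie B=64\|\uu\|^4-\|\uu\|^2+\sum_i(2y_i^2+3y_i^3+y_i^4)+\sum_i\alpha_i\beta_i,
\]
where $\alpha_i=\eta_is(1+y_i)^2$ and $\beta_i=y_i(1+y_i)$. We use the identities
\begin{align*}
64\|\uu\|^4-\|\uu\|^2&=\bigl(8\|\uu\|^2-\tfrac18\bigr)^2+\|\uu\|^2-\tfrac1{64},\\
2y_i^2+3y_i^3+y_i^4&=\bigl(y_i+\tfrac32y_i^2\bigr)^2+y_i^2-\tfrac54y_i^4,\\
\alpha_i\beta_i&=2\bigl(\alpha_i+\tfrac14\beta_i\bigr)^2-2\alpha_i^2-\tfrac18\beta_i^2 .
\end{align*}
Write $g\preceq h$ if $h-g$ is SOS. Such inequalities between SOS polynomials can be multiplied. From $\sum_iy_i^2\preceq q$, $s^2\preceq2q$ and $(1+y_i)^2\preceq2(1+q)$ we get
\begin{gather*}
\sum_iy_i^4\preceq q^2,\qquad\sum_i\beta_i^2\preceq2q(1+q),\\
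\sum_i\alpha_i^2\preceq8\|\eta\|^2q(1+q)^2\preceq\tfrac1{32}q(1+q)^2 .
\end{gather*}
Hence $\psi(q)\preceq-\frac12\Lie B$, where
\[
\psi(q)=q-\tfrac1{64}-\tfrac54q^2-\tfrac14q(1+q)-\tfrac1{16}q(1+q)^2 .
\]
Now $\psi(1/4)=(256-16-80-80-25)/1024=55/1024$. So $\psi(q)=55/1024-\chi(q)B$ for a quadratic polynomial $\chi$, and we take $v=2\chi(q)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(1) List the cycles as $M_0,\dots,M_k$ with $k=2^n-1$. The claim follows from Lemma~\ref{lem:cycles} and Theorem~\ref{thm:lower}(1).

(2) Identify $\sigma$ with the set $\{i\mid\sigma_i=1\}$, and let $M_0$ be the cycle of the empty set. Let $\mathcal A$ be one of the $2^D-1$ non-empty families of subsets of $\{1,\dots,n\}$ whose sizes lie between $1$ and $d$. Define
\[
g(\xx)=-\frac12+\sum_{|A|\le d}c_A\prod_{i\in A}\frac{1+x_i}{2},\qquad
c_A=\sum_{A'\subseteq A,\ A'\in\mathcal A}(-1)^{|A\setminus A'|}.
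\]
Then $g(\sigma)\in\mathbb Z+\frac12$ for all $\sigma$. By M\"obius inversion, if $\sigma$ has size at most $d$, then $g(\sigma)=\frac12$ for $\sigma\in\mathcal A$ and $g(\sigma)=-\frac12$ otherwise. So the sets $T_{\mathcal A}=\{\sigma\mid g(\sigma)>0\}$ are non-empty, are pairwise distinct, and omit the index of $M_0$.

We have $\sum_A|c_A|\le3^n$ and $(1+\eta_n/16)^n\le2$. Hence $|\partial g/\partial x_i|\le3^n$ on the box $\max_j|x_j-\sigma_j|\le\eta_n/8$. Since $n3^n\eta_n=n^2(3/16)^n\le3/16$, the estimates~\eqref{eq:small} give
\[
|g-g(\sigma)|\le3/128\qquad\text{and}\qquad|\Lie g|\le3/64\qquad\text{on }\gamma_\sigma .
\]
Thus $g>1/4$ and $\Lie g<2g$ on $\gamma_\sigma$ if $\sigma\in T_{\mathcal A}$, and $g<-1/4$ on the other cycles.

Let $V=\sum_{i=0}^nH_i^2$, which has degree $6$. By~\eqref{eq:H} and~\eqref{eq:small}, there is an open neighbourhood $U$ of $\Gamma$ on which
\[
\Lie V\ge3V-2|H_0|\sum_{i\ge1}\eta_i|H_i|\ge(3-\|\eta\|)V\ge2V .
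\]
Shrink $U$ so that each of its points satisfies $g<0$ or $\Lie g<2g$. Put $B=\delta g-V$, which has degree at most $d$. As $V$ has a positive minimum on $\X\setminus U$, all zeros of $B$ in $\X$ lie in $U$ when $\delta>0$ is small. At such a zero, $\delta g=V\ge0$, and therefore
\[
\Lie B\le\delta\Lie g-2V=\delta(\Lie g-2g)<0 .
\]
So $B$ is a strict certificate for $(\X\cap\{B\le-\delta/4\},\ \X\cap\{B\ge\delta/4\})$. The cycles indexed by $T_{\mathcal A}$ lie in the interior of this unsafe set, and the others lie in the interior of this initial set. Theorem~\ref{thm:lower}(2) gives the bound. For $d\ge n$ we have $D=2^n-1$.

(3) Parts (1) and (2) use finitely many problems and strict certificates in total. These certificates remain strict for all fields close to $\ff_n$. The hyperbolic cycles persist, and they stay in the same initial and unsafe sets. By Theorem~\ref{thm:jaoui}, almost every such field is generic, and then its cycles are pairwise inseparable. Theorem~\ref{thm:lower} applies as before.
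\qed
\end{proof}

\subsection{Upper Bounds and Optimality}

We repeatedly use the fact that a $C^1$ function on $\RR^N$ can be approximated by polynomials, together with its gradient, uniformly on a compact set. For $\delta>0$, fix a smooth function $\theta_\delta\colon\RR\to[0,1]$ that equals $0$ on $(-\infty,-\delta]$, equals $1$ on $[\delta,\infty)$, and has positive derivative in between. Call $\delta$ \emph{admissible} for a strict polynomial $B$ if $\Lie B<0$ on $\X\cap\{|B|\le2\delta\}$. By compactness, every small $\delta$ is admissible. For an admissible $\delta$ we have $\Lie\,\theta_\delta(B)\le0$ on $\X$.

\begin{proof}[of Lemma~\ref{lem:patterns}]
Let $\delta$ be admissible for $B$. The continuous function $\Lie\,\theta_{2\delta}(B)$ is non-positive on $\X$, and negative on $\X\cap\{|B|<2\delta\}$. Its integral against any invariant probability measure supported in $\X$ is zero. Hence
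\begin{equation}\label{eq:margin}
|B|\ge2\delta\quad\text{on }\Rec .
\end{equation}
The closure of the orbit of $\xx\in\Rec$ is a connected compact union of orbits contained in $\Rec$. It contains a minimal set, and by~\eqref{eq:margin} every strict polynomial has constant sign on it.

The constants $1$ and $-1$ give the empty and the full pattern. Let $\delta$ be admissible for both $B$ and $B'$, and put $F=\theta_\delta(B)+\theta_\delta(B')-c$ with $c\in\{\frac12,\frac32\}$. At a zero of $F$ in $\X$, one of the first two terms lies strictly between $0$ and $1$, so $\Lie F<0$. Thus $\max(|F|,-\Lie F)>0$ on $\X$, and every polynomial sufficiently $C^1$-close to $F$ is strict. By~\eqref{eq:margin}, its pattern is $S(B)\cap S(B')$ for $c=\frac12$, and $S(B)\cup S(B')$ for $c=\frac32$.
\qed
\end{proof}

\begin{lemma}[Duality]\label{lem:duality}
Let $Y\subseteq\X$ be compact, and let $v$ be a polynomial that is positive on the possibly empty set $\Rec\cap Y$. Then $\Lie\phi<v$ on $Y$ for some polynomial $\phi$.
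\end{lemma}

\begin{proof}
Suppose not. Then $Y\neq\emptyset$, and the affine subspace $\{v-\Lie\phi\mid\phi\in\RR[\xx]\}$ of $C(Y)$ misses the open cone of positive functions. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ on $Y$ with $\int(v-\Lie\phi)\,d\mu\le0$ for all polynomials $\phi$. Hence $\int v\,d\mu\le0$ and $\int\Lie\phi\,d\mu=0$. By approximation, the last equality holds for all $C^1$ functions $\phi$.

Multiply $\ff$ by a smooth, compactly supported function that equals $1$ near $\X$, and let $\Phi_t$ be the resulting complete flow. For every $C^1$ function $h$,
\[
\frac{d}{dt}\int h\circ\Phi_t\,d\mu=\int\Lie(h\circ\Phi_t)\,d\mu=0 .
\]
So $\mu$ and its support are invariant under $\Phi_t$. The support lies in $Y$, where the two vector fields agree. It is therefore contained in $\Rec\cap Y$. This gives $\int v\,d\mu>0$, a contradiction.
\qed
\end{proof}

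\begin{lemma}[Gluing]\label{lem:glue}
Let $G\colon\RR^N\to[0,1]$ be smooth with $\Lie G\le0$ on $\X$. Let $Y^+,Y^-\subseteq\X$ be compact sets such that $G=0$ on $\X\setminus Y^+$ and $G=1$ on $\X\setminus Y^-$. Let $v$ be a polynomial that is positive on $\Rec\cap Y^+$ and negative on $\Rec\cap Y^-$. Then there are polynomials $\phi^+,\phi^-$ such that, for all $\alpha,\beta>0$, the function
\[
W=\alpha G\exp(\phi^+)-\beta(1-G)\exp(\phi^-)
\]
satisfies $\Lie W<vW$ on $\X$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:duality} to $v$ and to $-v$. This gives polynomials with $\Lie\phi^+<v$ on $Y^+$ and $\Lie\phi^->v$ on $Y^-$. Then
\begin{align*}
\Lie W-vW={}&\bigl(\alpha\exp(\phi^+)+\beta\exp(\phi^-)\bigr)\Lie G+\alpha G\exp(\phi^+)(\Lie\phi^+-v)\\
&+\beta(1-G)\exp(\phi^-)(v-\Lie\phi^-).
\end{align*}
All three terms are non-positive on $\X$. The second is negative where $G>0$, and the third is negative where $G<1$.
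\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:multiplier}]
Choose $\delta$ admissible for $B$, and in part (2) also for every $v_j$, such that $|B|>\delta$ on $\X_0\cup\X_u$. Put $G=\theta_\delta(B)$. Then $G=0$ on $\X_0$ and $G=1$ on $\X_u$.

(1) A strict $v$ with $S(v)=S(B)$ satisfies $vB>0$ on $\Rec$ by Lemma~\ref{lem:patterns}. For any $v$ with the latter property, \eqref{eq:margin} shows that Lemma~\ref{lem:glue} applies to $Y^+=\X\cap\{B\ge-\delta\}$ and $Y^-=\X\cap\{B\le\delta\}$. The resulting $W$, with $\alpha=\beta=1$, is negative on $\X_0$ and positive on $\X_u$. All inequalities are strict on compact sets, so they also hold for a polynomial $B'$ sufficiently $C^1$-close to $W$.

(2) By Lemma~\ref{lem:patterns}, at every point of $\Rec$,
\begin{equation}\label{eq:signs}
B<0\iff v_j<0\text{ for all }j .
\end{equation}
Put $G_j=G\cdot\theta_\delta(v_j)$, so that $\Lie G_j\le0$ on $\X$. Let
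\[
Y_j^+=\X\cap\{v_j\ge-\delta\},\qquad Y_j^-=\X\cap\bigl(\{v_j\le\delta\}\cup\{B\le\delta\}\bigr).
\]
By~\eqref{eq:margin} and~\eqref{eq:signs}, Lemma~\ref{lem:glue} applies to $G_j$, $Y_j^\pm$ and $v_j$. It yields functions
\[
W_j=\alpha G_j\exp(\phi_j^+)-\beta(1-G_j)\exp(\phi_j^-)
\]
with $\Lie W_j<v_jW_j$ on $\X$ and $W_j<0$ on $\X_0$, for all $\alpha,\beta>0$.

Next, consider the compact set
\[
Y=\X\cap\{B\ge-\delta\}\cap\Bigl(\{B\le\delta\}\cup\bigcap\nolimits_j\{v_j\le\delta\}\Bigr).
\]
By~\eqref{eq:margin}, a point of $\Rec\cap Y$ would satisfy $B\ge2\delta$ and $v_j<0$ for all $j$, contrary to~\eqref{eq:signs}. So $\Rec\cap Y=\emptyset$, and Lemma~\ref{lem:duality} gives a polynomial $\phi$ with $\Lie\phi<-1$ on $Y$. The function $W_0=G\exp(\phi)-(1-G)$ is negative on $\X_0$ and positive on $\X_u$. Put
\[
E=\Lie W_0+W_0=(\exp(\phi)+1)\Lie G+G\exp(\phi)(\Lie\phi+1)-(1-G).
\]
This function is negative on the compact set $Z=Y\cup(\X\cap\{B\le-\delta\})$. Hence $E\le-c$ on $Z$ for some $c>0$.

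Choose $\beta$ so small that $\beta\sum_j\exp(\phi_j^-)<c$ on $\X$. Choose $\alpha$ so large that $\alpha\exp(\phi_j^+)>c+E$ on $\X$ for every $j$. On $Z$ we then have $\sum_jW_j>-c\ge E$. At a point of $\X\setminus Z$ we have $B>\delta$ and $v_i>\delta$ for some $i$. There $G_i=1$, and so $\sum_jW_j>\alpha\exp(\phi_i^+)-c>E$. Thus $W_0,\dots,W_r$ satisfy all the required strict inequalities, and so do sufficiently $C^1$-close polynomials.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
For each of the $p$ patterns, choose a strict polynomial $v$ with that pattern. By Theorem~\ref{thm:multiplier}(1), the conditions $\C_v$ form a complete list.

Number the classes $1,\dots,\ell$. By Lemma~\ref{lem:patterns}, there is a largest pattern $S_j$ that omits class $j$. Let $v_j$ be a strict polynomial with pattern $S_j$. If a pattern $S$ omits exactly the classes in $J$, then $S\subseteq S_j$ for all $j\in J$, and hence $S=\bigcap_{j\in J}S_j$. The non-strict version of~\eqref{eq:vector} for $v_1,\dots,v_\ell$ is a condition $\C_\Lambda$ of width $\ell+1$. It proves every problem with a strict certificate of pattern $S$: apply Theorem~\ref{thm:multiplier}(2) to the $v_j$ with $j\in J$, and set the other components to zero.

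For the last claim, take one condition for each $T\subseteq\{r+1,\dots,\ell\}$. It is the non-strict version of~\eqref{eq:vector} for $v_1,\dots,v_r$ and one further strict polynomial, of pattern $\bigcap_{j\in T}S_j$. The condition with $T=J\cap\{r+1,\dots,\ell\}$ handles the pattern $S$ in the same way.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:family}]
The lower bounds come from Lemma~\ref{lem:sos} and Theorem~\ref{thm:main}. By Theorem~\ref{thm:upper}, it remains to show that there are at most $2\cdot3^n$ minimal sets. Consider an orbit in a minimal set. Along it, $\|\uu\|^2$ is monotone and returns arbitrarily close to its initial value at arbitrarily late times. It is therefore constant, and equals $0$ or $1/64$. Each $x_i$ is either identically zero or never zero. In the second case, $z=x_i^{-2}-w_i$ satisfies $\dot z=2z$. If $z<0$, then $x_i^{-2}$ eventually becomes negative, which is impossible. If $z>0$, then $x_i\to0$, which contradicts recurrence. So $x_i\in\{0,\pm w_i^{-1/2}\}$ for every $i$. This leaves $3^n$ equilibria and $3^n$ cycles.
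\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
The upper bounds are those of Theorem~\ref{thm:upper}. For each of the $p$ patterns $S$, choose a strict polynomial $B$ with pattern $S$ that takes both signs on $\X$. For a small admissible $\delta$, it is a strict certificate for the problem
\[
Q_S=\bigl(\X\cap\{B\le-\delta\},\ \X\cap\{B\ge\delta\}\bigr).
\]
By~\eqref{eq:margin}, the members of $S$ lie in the initial set of $Q_S$, and all other minimal sets lie in its unsafe set.

Suppose that one scalar convex condition proves $Q_S$ and $Q_{S'}$, with witnesses $A$ and $A'$. Both are positive somewhere on $\X$, and hence non-zero. Suppose further that some $M\in S\setminus S'$ is not an equilibrium. Then $\Id(M)=0$, so Lemma~\ref{lem:rigid}(1) gives $A'=-cA$ with $c>0$. Thus $A$ takes both signs on $\X$, and both $\{A\le0\}$ and $\{A\ge0\}$ are invariants.

Write $\X$ as the closure of a connected open set $O$. Removing the finitely many equilibria from $O$ leaves a set that is dense in $\X$ and, since $N\ge2$, connected. So $A$ vanishes at a point of $O$ that is not an equilibrium. A non-constant run starts at this point, and $A$ vanishes along it. This contradicts genericity.

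Hence the patterns whose problems are proved by one scalar condition differ only in equilibria. There are at most $2^e$ such patterns, so $\kappa\ge2^{-e}p$. If $\ell$ is infinite, then so is $\Pat$. Every pattern other than the empty and the full one is counted by $p$, so $p$ is infinite too, and the same argument rules out finite lists.

Finally, let $\ell$ be finite, and take a maximal chain $S^0\subsetneq\dots\subsetneq S^h$ in $\Pat$. It leads from the empty to the full pattern. If a pattern $S$ separated two members of $S^i\setminus S^{i-1}$, then $S^{i-1}\cup(S\cap S^i)$ would refine the chain. So each step adds exactly one class, and $h=\ell$. At least $\ell-e$ classes contain a minimal set that is not an equilibrium. We may assume $\ell-e\ge2$. Pick one such set from each of these classes, and name them $M_0,\dots,M_k$ in the order of the chain. They are pairwise inseparable, and $k\ge\ell-e-1$. For $1\le j\le k$, let $S$ be the last pattern of the chain that omits $M_j$. The initial set of $Q_S$ contains $M_0,\dots,M_{j-1}$, and its unsafe set contains $M_j$. Theorem~\ref{thm:lower}(1) gives $\omega\ge k$.
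\qed
\end{proof}

\end{document}
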